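# ON THE POSSIBLE EXACT RATES OF ONE-SIDED AND SYMMETRIC KERNEL ESTIMATORS OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Singh (1981) showed that, where a density $f$ is smooth, his estimators of $f^{(p)}$ have bias asymptotic to a multiple of $h^{r-p}$, where $r$ is the order of the kernel. This paper asks which other exact rates can occur when nothing is assumed about $f$. Let the kernel be bounded, compactly supported, and either one-sided or symmetric. We prove that, for every density, at almost every point where the bias has exact order $h^\gamma$ with $\gamma>0$, possibly times a factor of logarithmic type, the exponent is $\gamma=r-p$. No smoothness of the kernel is needed. For the uniform and similar kernels, examples show that the exceptional set can have Hausdorff dimension one, and that the conclusion fails if the bias may oscillate by a power of $\log(1/h)$.

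*Key words and phrases.* Exact rate of convergence, bias, derivatives of a density, Mellin transform.

## 1. Introduction and preliminaries.

Let $X_1,\dots,X_n$ be independent with common density $f$, and let $0\le p<r$ be integers. Let $K$ be a bounded measurable function vanishing off $(-1,1)$ such that

$$\frac1{j!}\int y^jK(y)\,dy=\begin{cases}1,& j=p,\\ 0,& j\ne p,\ 0\le j<r,\end{cases}\qquad k_r=\frac1{r!}\int y^rK(y)\,dy\neq0. \tag{1.1}$$

The last condition can always be met by increasing $r$. Throughout, $K$ is either *one-sided*, vanishing off $(0,1)$ as in Singh (1977, 1981), or *symmetric*, with $K(-y)=(-1)^pK(y)$. The estimator with bandwidth $h$ is

$$\hat f^{(p)}(x)=n^{-1}h^{-p-1}\sum_{i=1}^nK\big((X_i-x)/h\big). \tag{1.2}$$

Under a local hypothesis on $f^{(r)}$, Singh (1981) found the bias of (1.2) to be asymptotic to $k_rf^{(r)}(x)h^{r-p}$. He deduced exact expressions for the mean squared error and for the error itself. One might expect rougher densities to have similar expressions with other exponents, as happens at an isolated cusp. Indeed, Kotlyarova, Schafgans and Zinde-Walsh (2016) treat the rate of the bias as an unknown to be estimated. For the supremum norm of the bias, two-sided bounds with a fractional exponent are generic (Giné and Nickl (2010)). We show that, point by point, no exponent but Singh's occurs outside a null set.

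The closest earlier results belong to real analysis. Marcinkiewicz and Zygmund (1936) and Ash (1967) obtained almost everywhere differentiability from hypotheses on finite differences of integer order. Chen, Yan and Zhang (2010) showed that local fractional derivatives vanish almost everywhere. Castro, Llorente and Nicolau (2016) proved a law of the iterated logarithm for differences defined by a general compactly supported measure, in any dimension. For $p=0$ their theorem excludes an exact order $h^\gamma$ with $\gamma<r$, provided $f$ is globally Hölder of that same order $\gamma$. Here $f$ is only integrable, and $\gamma$ may depend on $x$ and may exceed $r-p$. The form of our statement, and the use of rescaled limits, are suggested by the density theorem of Marstrand (1964).

We use the following notation. Put $\eta=0$ if $K$ is one-sided and $\eta=(-1)^p$ if it is symmetric. Extend a function $g$ on $(0,\infty)$ to a function $\bar g$ on the line by $\bar g(-y)=\eta g(y)$, and write

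$$[g](x,t)=\int\bar g(y)f(x+ty)\,dy,\qquad \tilde g(s)=\int_0^\infty g(y)y^s\,dy,$$

$$(g_1\star g_2)(y)=\int_0^\infty g_1(y/u)\,g_2(u)\,\frac{du}u .$$

Thus $E\hat f^{(p)}(x)=h^{-p}[K](x,h)$, which is continuous in $(x,h)$. The product $\star$ is commutative, and the Mellin transform of $g_1\star g_2$ is $\tilde g_1\tilde g_2$. Let $f^*$ be the Hardy–Littlewood maximal function of $f$, which is finite a.e. If $f^*(x)<\infty$, $|g_1(y)|\le C(1+y)^{-2}$ and $g_2$ is integrable, Fubini's theorem gives

$$[g_1\star g_2](x,t)=\int_0^\infty g_2(u)\,[g_1](x,tu)\,du. \tag{1.3}$$

We write $a\asymp b$ when $a/b$ lies between positive constants, $|\cdot|$ for the Lebesgue measure of a set, and $\|\cdot\|$ for the supremum norm.

## 2. The results.

Since $f^{(p)}(x)$ need not exist, we allow the bias to be measured from any number $\theta$.

**DEFINITION 2.1.** The bias has an *exact order with exponent* $\gamma>0$ at $x$ if, for some real $\theta$, a fixed sign and all small $h$,

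$$E\hat f^{(p)}(x)-\theta=\pm h^\gamma\ell(h),$$

where $\ell>0$ and, for some $C$ and $h_0\le 1/2$,

$$C^{-1}\ell(h)\le\ell(t)\le C\ell(h)\qquad\text{whenever } h^2\le t\le h\le h_0. \tag{2.1}$$

All of these quantities may depend on $x$. By continuity in $h$, the definition covers every case in which $|E\hat f^{(p)}(x)-\theta|\asymp h^\gamma(\log 1/h)^a$. Iterating (2.1) gives, with $C'$ depending only on $C$,

$$\max\{\ell(t)/\ell(h),\ \ell(h)/\ell(t)\}\le C'(\log t/\log h)^{C'},\qquad t\le h\le h_0. \tag{2.2}$$

In particular $\ell(h)=h^{o(1)}$, so $\theta$ and $\gamma$ are unique.

**THEOREM 2.1.** (The only exact exponent of the bias.) *Let $K$ be a bounded one-sided or symmetric kernel as in Section 1, and let $f$ be any density. The points at which the bias has an exact order with an exponent other than $r-p$ form a set of Lebesgue measure zero.*

The hypothesis will be available only on a set $F$ which may be nowhere dense, and it says nothing about $f$ in the gaps of $F$. Three lemmas overcome this. The first replaces $K$ by a kernel vanishing near the origin. The second carries bounds across small gaps, and the third finds scales at which the gaps are small enough.

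**LEMMA 2.1.** *Let $\alpha_0>p$, $N>\max(r,\alpha_0)$ and $\delta>0$. There is a real function $\rho$ on $(0,\infty)$, with $\int|\rho(u)|u^\sigma du<\infty$ for $0\le\sigma\le N$, such that*

(a) *$\tilde\rho(p)=0$, $\tilde\rho(r)\ne0$, $\tilde\rho(\alpha_0)=1$, and the negative part of $\rho$ satisfies $\int\rho^-(u)u^{\alpha_0}du<\delta$;*

(b) *$\psi=K\star\rho$ is continuous, vanishes on $(0,2]$, and is $O(y^{-N-1})$ at infinity.*

**PROOF.** The function $H(z)=\tilde K(z-\frac12)$ is bounded, analytic and not identically zero on $\Re z>0$. Its canonical factorization (Garnett (1981), Chapter II) gives

$$-\log|H(z)|=a_0+a_1\Re z+\int\frac{\Re z}{|z-i\tau|^2}\,d\nu(\tau)+\sum_j\log\Big|\frac{z+\bar z_j}{z-z_j}\Big|. \tag{2.3}$$

Here $\nu\ge0$, $\int(1+\tau^2)^{-1}d\nu<\infty$, and the zeros $z_j$ satisfy $\sum\Re z_j/(1+|z_j|^2)<\infty$.

Let $S$ be the strip $\frac14\le\Re z\le N+1$, and let $A=2N+4$. Call $z_j$ *near* if $\frac18\le\Re z_j\le N+2$, and *far* otherwise. The near zeros have a convergent Blaschke product $\Pi$ in the half-plane $\Re z<A$. On $S$,

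$$|\Pi(z)|=\prod_{\rm near}\Big|\frac{z-z_j}{z+\bar z_j-2A}\Big|\le\prod_{\rm near}\Big|\frac{z-z_j}{z+\bar z_j}\Big|.$$

For $z\in S$ and a far zero we have $|z-z_j|\ge\frac18$, whence

$$\log\Big|\frac{z+\bar z_j}{z-z_j}\Big|\le\frac{2\,\Re z\,\Re z_j}{|z-z_j|^2}\le C\min(1,\Re z_j)\,\Re\frac1{A+z_j-z}.$$

Similarly $\Re z/|z-i\tau|^2\le C\,\Re(A+i\tau-z)^{-1}$ on $S$. Sum the first majorant over the far zeros and add the $\nu$-integral of the second. The result is a finite nonnegative harmonic function $U$ on $\Re z<A$.

Let $\Psi$ be $\Pi$ times an analytic function of modulus $e^{-U}$. Then $|\Psi|\le1$ on $\Re z<A$, and by (2.3) the quotient $\Psi/H$ is analytic, bounded and free of zeros on $S$. Since $|\Psi(\bar z)|=|\Psi(z)|$, we may take $\Psi$ real on the real axis. Define $\rho_0$ by Mellin inversion from

$$\tilde\rho_0(s)=c\,\frac{\Psi(s+\frac12)}{\tilde K(s)}\,\frac{2^s(s-p)}{(A+1-s)^3},$$

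with $c$ chosen so that $\tilde\rho_0(\alpha_0)=1$. Then $\rho_0$ is real and continuous. It is $O(u^{-\sigma-1})$ on $(0,\infty)$ for each $\sigma\in(-\frac14,N+\frac12)$, which gives the required integrability.

The transform of $K\star\rho_0$ extends analytically to $\Re s\le N$, where it is bounded by $C2^{\Re s}(1+|\Im s|)^{-2}$. Hence $|K\star\rho_0(y)|\le C2^\sigma y^{-\sigma-1}$ for all $\sigma\le N$, with one constant $C$. Taking $\sigma=N$, and then $\sigma\to-\infty$, gives (b) for $\rho_0$.

Finally let $\rho=\rho_0\star\omega$, where $\omega(u)=L^{-1}u^{-\alpha_0-1}$ on $(1,e^L)$ and $\omega=0$ elsewhere. This preserves (b) and the first three assertions of (a). As a function of $\log u$, $u^{\alpha_0+1}\rho(u)$ is the convolution of the uniform density on $(0,L)$ with a fixed integrable function of integral one. Its $L^1$ distance from that uniform density tends to zero as $L\to\infty$, which gives the last assertion. □

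For $d\ge2$ let $\chi_d$ be the density of a sum of $d$ independent variables uniform on $[-1/(2d),1/(2d)]$. It vanishes off $[-\frac12,\frac12]$. For $i\le d$, its $i$th derivative is a measure of total variation at most $(2d)^i$. This is the familiar cutoff device of Ehrenpreis; see Hörmander (1983). The next lemma is an inequality of Remez type.

**LEMMA 2.2.** *Given $\epsilon>0$, there is a positive integer $\lambda$ with the following property. Let $d\ge2$, and let $g\in C^d(\mathbb R)$ satisfy $\|g^{(i)}\|\le A(3d)^i$ for $0\le i\le d$. Divide $[-1,1]$ into closed cells of length $1/(\lambda d)$. Suppose that all but $m$ cells contain a point where $|g|\le M$, and that $M\ge Ae^{-d}$. Then*

$$|g(0)|\le(1+\epsilon)(8e\lambda)^mM .$$

**PROOF.** Let $y_1,\dots,y_m$ be the midpoints of the exceptional cells in order of increasing modulus, so that $|y_j|\ge j/(4\lambda d)$. Put

$$q_j=\min(d/m,\,1/|y_j|),\qquad P(y)=\prod_{j=1}^m\sin\big(q_j(y-y_j)\big),$$

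with $P=1$ if $m=0$. Then $\|P^{(i)}\|\le d^i$ and

$$|P(0)|\ge\prod_{j=1}^m\frac{j}{8\lambda m}\ge(8e\lambda)^{-m}.$$

Let $\zeta$ be the ordinary convolution of $\chi_d$ with the indicator of $[-\frac12,\frac12]$, and put $W=gP\zeta$. Then $W$ vanishes off $[-1,1]$, $W(0)=g(0)P(0)$, and every cell contains a point where $|W|\le M$. By Leibniz's rule, $\|W^{(d)}\|\le A(6d)^d$.

If $\|W\|\le M$ we are done. Otherwise $A<e^d\|W\|$, and the inequality of Kolmogorov (1939),

$$\|W'\|\le2\|W\|^{1-1/d}\|W^{(d)}\|^{1/d},$$

gives $\|W'\|\le12ed\|W\|$. Thus $\|W\|\le M+12e\|W\|/\lambda$, and it suffices to take $\lambda$ large. □

By a *gap* of a compact set we mean a component of its complement.

**LEMMA 2.3.** *Let $F$ be compact and let $\lambda,Q,R$ be positive integers. For $J$ a power of 2, put $d=QJ$. For integers $J\le j\le2J$, let $O_j$ be the union of the gaps of length at least $e^{-j-1}/(\lambda d)$, and put*

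$$m_j(x)=\lambda d\,e^{j+1}\,\big|O_j\cap[x-Re^{-j},x+Re^{-j}]\big|.$$

*For almost every $x\in F$ there is a sequence of values $J\to\infty$, with integers $j^*\in[3J/2,2J]$ and numbers $\delta_J\to0$, such that*

$$m_j(x)\le\delta_J(1+|j-j^*|),\qquad J\le j\le2J. \tag{2.4}$$

**PROOF.** A gap $\Gamma$ of length $l$ satisfies $\int_F|\Gamma\cap[x-a,x+a]|\,dx\le2a\min(l,2a)$. Therefore

$$\int_F J^{-1}\sum_{j=J}^{2J}m_j(x)\,dx\le C\sum_{j=J}^{2J}\ \sum_{\Gamma\subset O_j}\min(|\Gamma|,e^{-j}).$$

There are $O(e^{J/2})$ gaps longer than $e^{-J/2}$, and together they contribute $O(e^{-J/2})$. For large $J$, any other gap which occurs has length $l\ge e^{-3J}$. It occurs only when $e^{-j}\le e\lambda d\,l$, so it contributes at most $Cl\log J$. The right side is thus at most $C(e^{-J/2}+a_J\log J)$, where $a_J$ is the total length of the gaps with $e^{-3J}\le l\le e^{-J/2}$.

Each gap is counted in at most three of the $a_J$, so $\sum a_J<\infty$. On the other hand, $\sum1/\log J=\infty$ over the powers of 2. Hence $\liminf a_J\log J=0$. By Fatou's lemma, for almost every $x\in F$ there is a sequence of $J$ along which $\sum_jm_j(x)\le\delta_J^2J$, with $0<\delta_J\to0$.

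For a given $j$, at most $2m_j(x)/\delta_J$ integers $j^*$ violate (2.4). At most $2\delta_JJ$ integers are excluded in all, so for large $J$ one remains in $[3J/2,2J]$. □

**PROOF OF THEOREM 2.1.** Only the integrability of $f$ will be used. Suppose the assertion is false.

*Step 1. Reduction to a compact set.* For an integer $C_0\ge2$ and a choice of sign, consider the triples $(x,\theta,\gamma)$ such that:

- $|x|$, $|\theta|$ and $f^*(x)$ are at most $C_0$;
- $\gamma$ and $|\gamma-r+p|$ lie in $[1/C_0,C_0]$;
- Definition 2.1 holds with $C=C_0$, $h_0=1/C_0$ and $\ell(h_0)\in[1/C_0,C_0]$.

These triples form a compact set. The projections of these countably many sets on the $x$-axis cover the set in the theorem, apart from a null set. So one projection $F$ has positive measure. Replacing $f$ by $-f$ if necessary, we take the sign to be positive. Since $\theta$ and $\gamma$ are unique and have a compact graph, they are continuous on $F$. Write

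$$\alpha(x)=p+\gamma(x)\ne r,\qquad \bar\alpha=p+C_0,\qquad \phi_x(t)=t^{\alpha(x)}\ell_x(t).$$

Choose $x_0\in F$ all of whose neighborhoods meet $F$ in positive measure. Apply Lemma 2.1 with $\alpha_0=\alpha(x_0)$, $N=r+4\bar\alpha+9$ and $\delta=1/(4C_0^2)$. Intersecting $F$ with a small closed interval about $x_0$, we may assume that on $F$

$$\int\rho^+(u)u^{\alpha(x)}du\ge\tfrac34,\qquad\int\rho^-(u)u^{\alpha(x)}du\le\delta. \tag{2.5}$$

For $0\le j\le r$ we have $\int y^j\bar\psi=\tilde\rho(j)\int y^jK$. So the moments of $\bar\psi$ of order less than $r$ vanish, while $\mu=\int y^r\bar\psi\ne0$.

*Step 2. Bounds on $F$.* By (1.3) and $\tilde\rho(p)=0$,

$$[\psi](x,t)=\int_0^\infty\rho(u)\{[K](x,tu)-\theta(tu)^p\}\,du,\qquad x\in F.$$

Let $t$ be small. For $t\le u\le t^{-1/2}$, the expression in braces equals $\phi_x(tu)$, which is within a factor $C_0$ of $u^{\alpha(x)}\phi_x(t)$. For $u<t$ it is $O(t^{4\alpha(x)/3})$, by (2.2). For $u>t^{-1/2}$ it is $O(u^p)$, so this range contributes $O(t^{(N-p)/2})$. The last two ranges therefore contribute $o(\phi_x(t))$. By (2.5), $[\psi](x,t)\asymp\phi_x(t)$ uniformly on $F$.

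Now put

$$\psi_d(y)=\int\psi(ye^{-z})\chi_d(z)\,dz,\qquad v_d=[\psi_d].$$

The functions $\psi_d$ vanish on $(0,1.2]$, are bounded by $C(1+y)^{-N-1}$ uniformly in $d$, and converge pointwise to $\psi$. Since $v_d(x,t)=\int e^z\chi_d(z)[\psi](x,te^z)\,dz$, we have $v_d(x,t)\asymp\phi_x(t)$ uniformly in $x\in F$ and $d$.

With $D=y\,d/dy$, we have $\|D^i\psi_d\|\le(2d)^i\|\psi\|$ for $i\le d$, and $y^i\psi_d^{(i)}=D(D-1)\cdots(D-i+1)\psi_d$. Hence $\|\psi_d^{(i)}\|\le(3d)^i\|\psi\|$. Consequently, for all real $x$ and all $t>0$,

$$|t^i\partial_x^iv_d(x,t)|\le Ct^{-1}(3d)^i,\qquad0\le i\le d. \tag{2.6}$$

Next let $x,x'\in F$ with $|x-x'|\le t^{1/2}$. Fix a power of two $q>4(\bar\alpha+3)$, and put $\tau=t^{1/q}$. By (2.6) with $d=2$ and $i=1$, the difference $v_2(x,\cdot)-v_2(x',\cdot)$ is $o(\phi_x)$ at both $\tau$ and $\tau^2$. So $\phi_x\asymp\phi_{x'}$ at these two arguments. By (2.1),

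$$\phi_x(t)\asymp\phi_x(\tau)\{\phi_x(\tau^2)/\phi_x(\tau)\}^{q-1},$$

and likewise for $x'$. Thus $\phi_{x'}(t)\asymp\phi_x(t)$. We have found constants $0<c_1<c_2$ such that, for all $d\ge2$ and all $t$ below a fixed threshold,

$$c_1\phi_x(t)\le v_d(x',t)\le c_2\phi_x(t),\qquad x,x'\in F,\quad|x-x'|\le t^{1/2}. \tag{2.7}$$

*Step 3. Bounds off $F$.* Take $\lambda$ from Lemma 2.2 with $\epsilon=c_1/c_2$, and let $Q=2\bar\alpha+4$. Fix a point $x\in F$ at which Lemma 2.3 holds for every $R$, and write $\alpha=\alpha(x)$ and $\phi=\phi_x$. Fix a real $b>0$ and an integer $R\ge b+1$. Let $J\to\infty$ along the sequence of Lemma 2.3, with $d=QJ$ and $h=e^{-j^*}$.

Let $1\le u\le e^{J/2}$ and $t=hu$. Then $e^{-2J}\le t\le e^{-J}\le h^{1/2}$, so $\phi(t)$ is within a factor $C_0$ of $u^\alpha\phi(h)$. For either sign, apply Lemma 2.2 to

$$g(y)=v_d(x\pm bt+ty,\,t)-\tfrac12(c_1+c_2)\phi(t),\qquad M=\tfrac12(c_2-c_1)\phi(t).$$

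By (2.6) we may take $A=C/t$. Then $Ae^{-d}\le Ct^{\bar\alpha+1}\le M$ for large $J$.

By (2.7), a cell can be exceptional only if its image under $y\mapsto x\pm bt+ty$ misses $F$. That image then lies in $O_j$, where $j=\lfloor\log(1/t)\rfloor$. So (2.4) bounds the number of exceptional cells by

$$m\le m_j(x)\le\delta_J(2+\log u). \tag{2.8}$$

For $u>0$ put $V_J(u)=v_d(x,hu)/\phi(h)$. Let $V_J^b(u)$ be $v_d(x+bhu,hu)/\phi(h)$ in the one-sided case, and the average of the two values $v_d(x\pm bhu,hu)/\phi(h)$ in the symmetric case.

On a bounded range of $u$, (2.8) forces $m=0$ eventually. Then $|g(0)|\le\frac12c_2\phi(t)$, and

$$c_3u^\alpha\le V_J^b(u)\le c_4u^\alpha,\qquad c_3=c_1/(2C_0),\quad c_4=2C_0c_2. \tag{2.9}$$

Notice that $c_3$ and $c_4$ do not depend on $b$. On the whole range $1\le u\le e^{J/2}$, (2.8) gives $|V_J^b(u)|\le Cu^{\alpha+1}$ for large $J$. For $u>e^{J/2}$, (2.6) gives

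$$|V_J^b(u)|\le Ch^{-\bar\alpha-2}\le Cu^{4\bar\alpha+8}.$$

The same bounds hold for $V_J$. By (2.7) and (2.2), $V_J$ is also uniformly bounded on $(0,1]$, and it eventually satisfies (2.9) on each compact subset of $(0,\infty)$.

Along a subsequence, therefore, $V_J$ and $V_J^b$ converge weak-* on bounded intervals to functions $V$ on $(0,\infty)$ and $V^b$ on $(1,\infty)$. Both limits lie between $c_3u^\alpha$ and $c_4u^\alpha$.

*Step 4. A commutation identity.* For $y>0$ let $\psi^b(y)$ be $\bar\psi(y-b)$ in the one-sided case and $\frac12\{\bar\psi(y-b)+\bar\psi(y+b)\}$ in the symmetric case. Define $\psi_d^b$ from $\psi_d$ in the same way. Then $V_J^b(u)=[\psi_d^b](x,hu)/\phi(h)$. By (1.3) and the commutativity of $\star$,

$$\int_0^\infty\psi_d^b(y)V_J(uy)\,dy=\int_1^\infty\psi_d(y)V_J^b(uy)\,dy. \tag{2.10}$$

The kernels converge pointwise and are bounded by $C(1+y)^{-N-1}$, where $N>4\bar\alpha+8$. So for $u\ge1$ we may pass to the limit:

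$$\int_0^\infty\psi^b(y)V(uy)\,dy=\int_1^\infty\psi(y)V^b(uy)\,dy.$$

Multiply by $u^{-\alpha-1}/\log T$ and integrate over $1\le u\le T$. We have

$$\frac1{\log T}\int_1^TV(uy)u^{-\alpha-1}du=y^\alpha\Big\{a_T+O\Big(\frac{|\log y|}{\log T}\Big)\Big\},$$

where $a_T\in[c_3,c_4]$ does not depend on $y$. A formula of the same kind holds for $V^b$ when $y\ge1$. Letting $T\to\infty$ along a subsequence, we obtain, for every $b>0$,

$$\widetilde{\psi^b}(\alpha)=\vartheta_b\,\tilde\psi(\alpha),\qquad c_3/c_4\le\vartheta_b\le c_4/c_3. \tag{2.11}$$

*Step 5. The contradiction.* In $\int_{-b}^\infty\bar\psi(z)(b+z)^sdz$, expand $(b+z)^s$ binomially on $|z|\le b/2$ and use the moments found in Step 1. The range $|z|>b/2$ contributes $O(b^{\Re s-N})$, as does the term $\bar\psi(y+b)$ in the symmetric case. Hence, as $b\to\infty$,

$$\widetilde{\psi^b}(s)=\mu'\binom sr b^{s-r}+O(b^{\Re s-r-1}), \tag{2.12}$$

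uniformly for complex $s$ near $\alpha$. Here $\mu'=\mu$ in the one-sided case and $\mu'=\mu/2$ in the symmetric case.

Thus $|\widetilde{\psi^b}(\alpha)|$ tends to zero if $\alpha<r$, and to infinity if $\alpha>r$. If $\tilde\psi(\alpha)\ne0$, this contradicts (2.11).

Suppose then that $\tilde\psi(\alpha)=0$. By (2.11), $\widetilde{\psi^b}(\alpha)=0$ for all $b>0$. By (2.12), $\alpha$ is an integer less than $r$. Since $\psi_d$ is a mixture of dilates of $\psi$, the transforms of $\psi_d$ and $\psi_d^b$ vanish at $\alpha$ as well. For a function $g$ with $\tilde g(\alpha)=0$, put

$$g^\circ(y)=y^{-\alpha-1}\int_y^\infty g(z)z^\alpha dz=-y^{-\alpha-1}\int_0^yg(z)z^\alpha dz .$$

Its transform is $\tilde g(s)/(s-\alpha)$. The operation preserves bounds of the form $C(1+y)^{-N-1}$, pointwise convergence under such a bound, and vanishing on $(0,1]$.

Comparing transforms gives $\psi_d\star(\psi_d^b)^\circ=\psi_d^b\star\psi_d^\circ$. So (2.10) holds with $(\psi_d^b)^\circ$ and $\psi_d^\circ$ in place of $\psi_d^b$ and $\psi_d$. Repeating Step 4, we get

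$$(\widetilde{\psi^b})'(\alpha)=\vartheta_b'\,\tilde\psi'(\alpha),\qquad c_3/c_4\le\vartheta_b'\le c_4/c_3. \tag{2.13}$$

The zero of $\binom sr$ at $\alpha$ is simple. By (2.12) and Cauchy's estimate on a circle of radius $1/\log b$, the left side of (2.13) is asymptotic to a nonzero multiple of $b^{\alpha-r}$. It is therefore nonzero for large $b$ and tends to zero, which contradicts (2.13). □

We turn to the mean squared error and the error. At a Lebesgue point of $f$ with $f(x)>0$, uniformly in $n$ as $h\to0$,

$$\operatorname{Var}\hat f^{(p)}(x)\sim n^{-1}h^{-2p-1}f(x)\int K^2. \tag{2.14}$$

Since the mean squared error is the sum of the variance and the squared bias, Theorem 2.1 has the following consequence.

**COROLLARY 2.1.** (Exponent of the optimal MSE.) *At almost every $x$ where $f(x)>0$ and the bias has an exact order, and for every sufficiently small $h_0$,*

$$\inf_{h\le h_0}E\big(\hat f^{(p)}(x)-\theta\big)^2=n^{-2(r-p)/(2r+1)+o(1)}.$$

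The next corollary is a converse, as regards the exponent, to Corollary 2.2 of Singh (1981).

**COROLLARY 2.2.** (Exponent of the error.) *Suppose in addition that $f$ is bounded and $K$ is of bounded variation. Let $h=h_n=c_0n^{-a}$, where $c_0>0$ and $0<a<1$. For almost every $x$ with $f(x)>0$ the following holds. If, for some real $\theta$ and some $e_n=cn^{-\kappa}(\log n)^\beta$ with $c\ne0$ and $\kappa>0$,*

$$(\hat f^{(p)}(x)-\theta)/e_n\to1\quad\text{in probability},$$

*then $\kappa=a(r-p)$ and $a\le1/(2r+1)$.*

**PROOF.** Let $x$ be a Lebesgue point, let $\sigma_n^2$ be the variance of the estimator, and put $B(h)=h^{-p}[K](x,h)-\theta$. Since $nh_n\to\infty$, (2.14) and Lindeberg's theorem show that the standardized estimator is asymptotically normal. The hypothesis therefore forces $\sigma_n=o(|e_n|)$ and $B(h_n)\sim e_n$.

For $h_{n+1}\le h\le h_n$, the assumptions on $f$ and $K$ give $|B(h)-B(h_n)|\le Ch_n^{-p}/n=o(\sigma_n)$. Thus $B(h)$ is asymptotic to a nonzero multiple of $h^{\kappa/a}(\log1/h)^\beta$ as $h\to0$. By Theorem 2.1, $\kappa/a=r-p$ outside a null set. The bound on $a$ follows from $\sigma_n=o(|e_n|)$ and (2.14). □

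Finally we show two respects in which Theorem 2.1 cannot be improved.

**THEOREM 2.2.** (Sharpness.) *Let $p=0$, and let $K$ be nonnegative and bounded away from zero on some interval. For every $\gamma>0$ there is a bounded density $f$ whose bias $B(x,h)=E\hat f^{(0)}(x)-f(x)$ satisfies the following as $h\to0$.*

(i) *$B(x,h)\asymp h^\gamma$ at every point of a set of Hausdorff dimension one.*

(ii) *For every $\kappa>1+\gamma$, at every point of a set of positive measure, $ch^\gamma\le B(x,h)\le Ch^\gamma(\log1/h)^\kappa$ with constants $0<c<C$ depending on the point.*

**PROOF.** Choose $j_0$ with $\sum_{j\ge j_0}2^{-j\gamma}<\frac18$, and put

$$G_j=\bigcup_{0\le i<2^j}\big[i2^{-j},\ i2^{-j}+2^{-j(1+\gamma)}\big],\qquad G=\bigcup_{j\ge j_0}G_j .$$

Let $f$ be proportional to $1_{[0,1]}+1_G$. For $x\in(0,1)\setminus G$ and small $h$, $B(x,h)$ is a fixed positive multiple of $h^{-1}\int_GK((y-x)/h)\,dy$. If $K$ is bounded away from zero on the interval $I$, then $x+hI$ contains a component of some $G_j$ with $2^{-j}\asymp h$. This gives $B(x,h)\ge ch^\gamma$.

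Suppose also that, for some $a\ge0$ and all large $j$,

$$\operatorname{dist}(x,2^{-j}\mathbb Z)\ge c\,2^{-j}j^{-a}. \tag{2.15}$$

Then $\operatorname{dist}(x,G_j)\ge c'2^{-j}j^{-a}$ for all $j\ge j_0$. So $G_j$ meets $(x-h,x+h)$ only if $2^{-j}\le Ch(\log1/h)^a$, and it meets it in measure at most $(2^{j+1}h+2)2^{-j(1+\gamma)}$. Summing over these $j$ gives

$$B(x,h)\le Ch^\gamma(\log1/h)^{a(1+\gamma)}.$$

For $a>1$, (2.15) holds almost everywhere by the Borel–Cantelli lemma. Since $|G|<\frac18$, this proves (ii).

For (i), consider the points whose binary expansion starts with a block $0101\cdots01$ and has no run of more than $m$ equal digits. They satisfy (2.15) with $a=0$, and they lie outside $G$ if the initial block is long enough in terms of $m$. The Hausdorff dimension of this set tends to one as $m\to\infty$. □

## 3. Concluding remarks.

For the kernels considered here, a pointwise expansion $E\hat f^{(p)}(x)-\theta\sim c(x)h^{\gamma(x)}$ with $c(x)\ne0$ and $0<\gamma(x)\ne r-p$ can hold only on a null set. More precisely, at almost every $x$, for every $\theta$ and every positive $\gamma\neq r-p$, the ratio $h^{-\gamma}|E\hat f^{(p)}(x)-\theta|$ has lower limit zero or upper limit infinity. A bandwidth rule which rests on a pointwise expansion with an unknown exponent thus differs in exponent from Singh's rule only at exceptional points. Theorem 2.2 (ii) shows, however, that other rates do occur on sets of positive measure if they are understood only up to logarithmic oscillation.

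Theorem 2.1 determines the exponent but not the factor $\ell$. The proof uses a sparse sequence of scales, and it does not decide whether a bias asymptotic to $c(x)h^{r-p}\log(1/h)$ can occur on a set of positive measure. It also leaves open kernels of unbounded support, and two-sided kernels without symmetry, for which the two halves of $K$ need not admit a common $\rho$ in Lemma 2.1.
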